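# Exact Misidentification Probabilities for Score-Based Fault Identification in Dependent Multi-Stream Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often the min-SCUSUM algorithm, a Hyvärinen score-based rule for multi-stream change detection, blames the wrong stream. For independent streams and threshold $b$, Chen, Moushegian, Tarokh and Banerjee bounded this probability by $(1+1/\mu+o(1))\,be^{-b}$ per stream, where $\mu$ is the post-change drift. We replace the bound by an asymptotic equality that is uniform in the change point and allows the streams to be dependent. The constant is explicit. For independent streams it is at most $1/(2\mu)$, and correlation can raise or lower it. We also prove two bounds for finite thresholds. The first is for independent streams and is tight up to $O(e^{-b})$. The second allows dependence both across streams and over time.

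## I. Introduction

A system that monitors many sensors or cameras must report a fault quickly and say where it occurred. A common solution runs one CUSUM statistic [4] per stream, stops when one of them reaches a threshold $b$, and blames the largest. This is the min-CUSUM algorithm, whose worst-case misidentification probability was bounded by Warner and Fellouris [2].

Likelihood ratios are often unavailable for high-dimensional models. The SCUSUM algorithm [3] uses differences of Hyvärinen scores [5] in their place. Chen, Moushegian, Tarokh and Banerjee [1] introduced its multi-stream version, min-SCUSUM, with stopping time $T$ and diagnosis $D$. Their main theorem concerns independent streams, of which stream $j$ changes after time $\nu$. It states that, for $i\ne j$,

$$
P_{\nu,j}(D=i\mid T>\nu)\le e^{-b}(1+b)\Big(1+\frac1{\mu_j}+\zeta_{ij}(b)\Big).\tag{1}
$$

Here $\mu_j$ is the post-change drift of the $j$th statistic, and $\zeta_{ij}(b)\to0$ under a second-moment condition. The bound comes with no matching lower bound. It also does not cover sensors that share noise, or successive frames that depend on each other.

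The contributions of this paper are the following.

- **An exact asymptotic formula.** Our main result, Theorem IV.6, evaluates the left side of (1) up to $o(be^{-b})$, uniformly in $\nu$, for independent or dependent streams. It shows that the worst-case order $be^{-b}$ cannot be improved and that the constant in (1) is not attained.
- **A tight finite-threshold bound.** For independent streams, Theorem IV.1 improves (1) at every threshold. The worst-case probability equals the delay of stream $j$ divided by the mean time to a false alarm of stream $i$, up to $O(e^{-b})$.
- **A bound without independence.** Theorem IV.4 gives an explicit bound under conditional moment inequalities, so the data may also be dependent over time.
- **A threshold for many streams.** For identical independent streams, Corollary IV.7 gives the total misidentification probability uniformly in their number.

Section II describes the model and Section III recalls the algorithm. Section IV contains the analysis, and Section V evaluates the formulas for Gaussian streams. Longer proofs are in the appendices.

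### A. Related Work

Sequential change diagnosis goes back to [6], and later procedures include those in [7], [8]. The closest results to ours are [1] and [2]. In [2], the authors obtain the leading constant of (1) for likelihood ratios. Their general theorem assumes an exponential tail bound for the statistics conditioned on no false alarm. They verify it at all change points for independent streams and leave the general case open. We do not need this assumption. In [9], [10], other procedures are studied for mutually independent streams of non-i.i.d. data, with a prior or a window restriction on the change point. Unconditional bounds on a CUSUM false alarm within a window appear in [11], [12].

Several of our tools are classical. We use exponential tilting and ladder identities as in [13], and the excursion view of high CUSUM values as in [14]. The use of monotonicity to remove a conditioning on survival comes from [15] and [2]. The supermartingale in Lemma A.1 is of Azéma–Yor type [17]. The function $e^z-1-z$ is familiar from run-length approximations [18], and Lyapunov functions are a standard tool for killed processes [19].

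## II. Problem Formulation

Let $\mathcal I=\{1,\dots,d\}$ with $d\ge2$. At time $n$ we observe $X_n=(X_{1,n},\dots,X_{d,n})$, where $X_{i,n}\in\mathbb R^m$. Let $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Under $P_{\nu,j}$, with $\nu\ge0$, the vectors $X_n$ are independent and

$$
X_n\sim F\quad(n\le\nu),\qquad X_n\sim G_j\quad(n>\nu).
$$

The law $F$ has marginal densities $f_1,\dots,f_d$. The law $G_j$ has the same marginals, except that $f_j$ is replaced by $g_j$. The dependence between streams is unrestricted and may itself change at $\nu$. We say that the *streams are independent* when $F$ and the $G_j$ are product measures, which is the model of [1]. Section IV-B also drops independence over time.

We write $P_\infty$ for the law with no change and set $P_j=P_{0,j}$. Expectations carry the same subscripts. The worst-case misidentification probability of a procedure $(T,D)$ is

$$
\beta^*=\max_{j\in\mathcal I}\ \sup_{\nu\ge0}P_{\nu,j}(D\ne j\mid T>\nu).
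$$

## III. Hyvärinen Score and the min-SCUSUM Algorithm

The Hyvärinen score and the Fisher divergence are

$$
S_H(x,q)=\tfrac12\|\nabla\log q(x)\|^2+\Delta\log q(x),\qquad
D_F(p\|q)=\tfrac12\,\mathbb E_p\|\nabla\log p-\nabla\log q\|^2 .
$$

The score does not involve the normalizing constant of $q$. Under the regularity conditions of [5], $\mathbb E_p[S_H(X,q)-S_H(X,p)]=D_F(p\|q)$. Define the increments

$$
Y_i(n)=\lambda_i\big(S_H(X_{i,n},f_i)-S_H(X_{i,n},g_i)\big),\qquad Y_i=Y_i(1).
$$

As in [1], the divergences are positive and finite, and $\lambda_i>0$ is chosen so that

$$
\mathbb E_\infty e^{Y_i}=1,\qquad \mathbb E_\infty Y_i=-\lambda_iD_F(f_i\|g_i)<0,\qquad \mu_i:=\mathbb E_iY_i=\lambda_iD_F(g_i\|f_i)>0.\tag{2}
$$

The form of the score enters our proofs only through (2). The results therefore also apply to log-likelihood ratios, and to learned scores with the same normalization and signs of drift.

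Let $V_i(n)=Y_i(1)+\dots+Y_i(n)$, with $V_i(0)=0$. The min-SCUSUM algorithm is given by

$$
Z_i(0)=0,\qquad Z_i(n)=\big(Z_i(n-1)+Y_i(n)\big)^+,\qquad T_i=\inf\{n\ge1:Z_i(n)\ge b\},
$$

$$
T=\min_iT_i,\qquad D\in\arg\max_iZ_i(T).
$$

Ties are broken by any $\mathcal F_T$-measurable rule. For $n>k$, the recursion gives

$$
Z_i(n)=\max\Big\{Z_i(k)+V_i(n)-V_i(k),\ \max_{k<t\le n}\big(V_i(n)-V_i(t)\big)\Big\}.\tag{3}
$$

In particular, $Z_i$ is nondecreasing in its initial value and in each increment.

We use some standard facts about the delay. Under $P_j$, $T_j/b\to1/\mu_j$ in $L^1$ as $b\to\infty$ [20]. If $\mathbb E_jY_j^2<\infty$, then by [21], [20] and [22], respectively,

$$
\mathbb E_jT_j\le\frac b{\mu_j}+\frac{\mathbb E_j[(Y_j^+)^2]}{\mu_j^2},\qquad
\mathbb E_jT_j^2=O(b^2),\qquad
\mathbb E_j\Big[-\inf_{n\ge0}V_j(n)\Big]<\infty.\tag{4}
$$

## IV. Analysis of the Probability of False Isolation

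### A. Independent Streams

We begin with the model of [1].

**Theorem IV.1.** *Let the streams be independent, and let $i\ne j$.*

*(a) For all $b>0$ and $\nu\ge0$,*

$$
P_{\nu,j}(D=i\mid T>\nu)\le P_{\nu,j}(T_i\le T_j\mid T>\nu)\le
\min\Big\{e^{-b}\,\mathbb E_jT_j,\ \ \frac{\mathbb E_jT_j}{\mathbb E_\infty T_i}+2e^{-b}\Big\}.\tag{5}
$$

*(b) Suppose that $\mathbb E_jY_j^2<\infty$. There is a constant $L_j$, depending only on stream $j$, such that for $b\ge1$ and $d\le e^b/b^2$,*

$$
\Big|\sup_{\nu\ge0}P_{\nu,j}(D=i\mid T>\nu)-\frac{\mathbb E_jT_j}{\mathbb E_\infty T_i}\Big|\le L_je^{-b}.
$$

*Proof.* Given $T>\nu$, the residual times $\sigma_l=T_l-\nu$, $l\in\mathcal I$, are independent. Each has the law of $T_l-\nu$ given $T_l>\nu$. By Lemma A.1,

$$
P(\sigma_i\le t)\le\min\{te^{-b},\ 2e^{-b}+t/\mathbb E_\infty T_i\}.
$$

By monotonicity in the initial value, $\sigma_j$ is stochastically at most $T_j$ under $P_j$. Setting $t=\sigma_j$ and taking expectations proves (a). Part (b) is proved in Appendix C. ∎

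The remainder $\zeta_{ij}$ in (1) contains the overshoot term of (4), divided by $1+b$. Hence the first entry of the minimum in (5) is already smaller than (1) by at least $(1+b)e^{-b}$, for every $b$.

### B. Dependence Across Streams and Over Time

In this subsection only, the $Y_l(n)$ may be any adapted increments satisfying the following condition.

**Assumption IV.2.** There are constants $B>0$ and $\gamma\in(0,1]$ such that, under $P_{\nu,j}$, whenever $l\ne j$ or $n\le\nu$,

$$
\mathbb E[e^{Y_l(n)}\mid\mathcal F_{n-1}]\le1,\qquad \mathbb E[e^{Y_l(n)/2}\mid\mathcal F_{n-1}]\le e^{-B}.\tag{6}
$$

If $\gamma<1$, we also require $\mathbb E[Y_l(n)\mid\mathcal F_{n-1}]\ge-\gamma$ for these $l$ and $n$.

The model of Section II satisfies this with $\gamma=1$ and $B=\min_l(-\log\mathbb E_\infty e^{Y_l/2})$, which is positive by the strict Jensen inequality. A smaller $\gamma$ improves the bound for weak signals.

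For $b\ge2$, put

$$
\theta=1-\frac1b,\qquad A=e^{b-1}-b,\qquad \bar U=d\gamma\Big(1+\frac b{2B}\Big).
$$

Let $\varphi(z)=e^{\theta z}-1$ if $\gamma=1$, and $\varphi(z)=e^{\theta z}-1-\theta z$ if $\gamma<1$. In both cases $\varphi\ge0$ on $[0,\infty)$ and $\varphi\ge A>0$ on $[b,\infty)$. Set $U_n=\sum_l\varphi(Z_l(n))$.

With dependent data, conditioning on no alarm can push an individual statistic upward. The next lemma controls the sum $U_n$ instead. It uses the fact that an alarm removes only paths on which $U_n$ is above its mean.

**Lemma IV.3.** *Under Assumption IV.2, let $b\ge2$ and $\bar U<A$. Then*

$$
P_{\nu,j}(T=n+1\mid T>n)\le\bar U/A\quad(n<\nu),\qquad
\mathbb E_{\nu,j}[U_n\mid T>n]\le\bar U\quad(n\le\nu).
$$

*Proof.* Since $\theta=\frac2b\cdot\frac12+(1-\frac2b)$, Hölder's inequality and (6) give $\mathbb E[e^{\theta Y_l(n)}\mid\mathcal F_{n-1}]\le\rho:=e^{-2B/b}$.

Let $z\ge0$. If $\gamma=1$, then $\varphi((z+y)^+)\le e^{\theta(z+y)}$. If $\gamma<1$, then $\varphi((z+y)^+)\le\varphi(z+y)$, and also $-(1+\theta z)\le-\rho(1+\theta z)$. In either case,

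$$
\mathbb E[\varphi(Z_l(n))\mid\mathcal F_{n-1}]\le\rho\,\varphi(Z_l(n-1))+\gamma\qquad(l\ne j\text{ or }n\le\nu).\tag{7}
$$

The inequality $1/(1-e^{-x})\le1+1/x$ gives $\rho\bar U+d\gamma\le\bar U$.

We argue by induction, starting from $U_0=0$. Suppose that $n<\nu$, $P(T>n)>0$ and $\mathbb E[U_n\mid T>n]\le\bar U$. By (7), $\mathbb E[U_{n+1}\mid T>n]\le\bar U$. On $\{T=n+1\}$ we have $U_{n+1}\ge A>\bar U$. Therefore $P(T=n+1\mid T>n)\le\bar U/A<1$, and

$$
\mathbb E[U_{n+1}-\bar U;\ T>n+1]\le\mathbb E[U_{n+1}-\bar U;\ T>n]\le0.
$$

This completes the induction. ∎

**Theorem IV.4.** *Under Assumption IV.2, for every $d$, every $b\ge2$, and every $\nu$ with $P_{\nu,j}(T>\nu)>0$,*

$$
P_{\nu,j}(D\ne j\mid T>\nu)\le\frac{d\gamma}{e^{b-1}-b}\Big(1+\frac b{2B}+\mathbb E_{\nu,j}[T-\nu\mid T>\nu]\Big).\tag{8}
$$

*Proof.* We may assume that $\bar U<A$ and that the delay in (8) is finite, since otherwise the bound is trivial. Let $U'_n=\sum_{l\ne j}\varphi(Z_l(n))$. By (7), $U'_n-d\gamma n$ is a supermartingale. Optional stopping, Fatou's lemma and Lemma IV.3 give

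$$
\mathbb E_{\nu,j}[U'_T\mid T>\nu]\le\bar U+d\gamma\,\mathbb E_{\nu,j}[T-\nu\mid T>\nu].
$$

Since $U'_T\ge A$ on $\{D\ne j\}$, Markov's inequality gives (8). ∎

Suppose that $\mathbb E[\min\{Y_j(n),y\}\mid\mathcal F_{n-1}]\ge\mu$ for $n>\nu$, with constants $y,\mu>0$. Optional stopping then bounds the delay in (8) by $(b+y)/\mu$. So (8) is $O(dbe^{-b})$, uniformly in $\nu$.

*Remark.* The second inequality in (6) cannot be dropped. Take $d=2$ and an integer $b\ge2$. Let $Y_j(n)=0$ for $n\le\nu$ and $Y_j(n)=1$ afterwards. Let $Y_i(n)$ equal $1$ with probability $1/(1+e)$ and $-1$ otherwise, except that $Y_i(n)=0$ when $n\le\nu$ and $Z_i(n-1)=b-1$. The first inequality in (6) holds, and $T>\nu$ surely. Yet $P(D=i)\ge1/(1+e)-o(1)$ as $\nu\to\infty$, whatever the threshold.

### C. Exact Probability of False Isolation

We return to the model of Section II and fix $d$, $F$, $G_j$ and $i\ne j$.

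**Assumption IV.5.**

1. The law of $Y_i$ under $f_i$ is nonarithmetic.
2. For every $l\in\mathcal I$, $|Y_l|e^{Y_i}$ is integrable under $F$ and under $G_j$.
3. For every $l\ne i$, the event $\{Y_l\ne Y_i\}$ has positive probability under $F$ and under $G_j$.

Condition 1 holds whenever $f_i$ and $g_i$ are positive and twice continuously differentiable, because the support of $Y_i$ is then a nondegenerate interval. Condition 3 excludes duplicated streams. For independent streams, conditions 2 and 3 reduce to $\mathbb E_\infty[Y_ie^{Y_i}]<\infty$.

Define

$$
K_i=\mathbb E_\infty[Y_ie^{Y_i}]>0,\qquad
a_{ij}=\big(\mathbb E_\infty[Y_je^{Y_i}]\big)^+,\qquad
c_{ij}=\big(\mathbb E_j[Y_je^{Y_i}]\big)^+ .
$$

When $Z_i$ makes a false climb to the threshold, it rises at speed $K_i$. During that climb, $Z_j$ rises at speed $a_{ij}$ before the change and $c_{ij}$ after it.

Since $x<e^x-1$ for $x\ne0$, condition 3 gives

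$$
\mathbb E[Y_le^{Y_i}]-K_i=\mathbb E[(Y_l-Y_i)e^{Y_i}]<\mathbb E[e^{Y_l}-e^{Y_i}]=0.\tag{9}
$$

This holds under $F$ for $l\ne i$, and under $G_j$ for $l\ne i,j$. In particular, $a_{ij}<K_i$. Set

$$
\eta_{ij}=\begin{cases}\dfrac{K_i-c_{ij}}{\mu_j},&c_{ij}\le K_i,\\[3mm]\dfrac{K_i-c_{ij}}{c_{ij}-a_{ij}},&c_{ij}>K_i,\end{cases}
\qquad\qquad
\delta_i=\lim_{b\to\infty}e^bP_\infty\Big(\sup_nV_i(n)\ge b\Big).
$$

The limit $\delta_i\in(0,1]$ is the Cramér–Lundberg constant; see Lemma A.2. We can now state the main theorem.

**Theorem IV.6.** *Under Assumption IV.5, as $b\to\infty$,*

$$
\sup_{\nu\ge0}\left|\frac{e^b}{b}\,P_{\nu,j}(D=i\mid T>\nu)-\delta_i^2\Big(\min\Big\{\frac{K_i\nu}{b},1\Big\}+\eta_{ij}\Big)^{+}\right|\longrightarrow0.\tag{10}
$$

*Consequently,*

$$
\sup_{\nu\ge0}P_{\nu,j}(D=i\mid T>\nu)\sim C_{ij}\,be^{-b},\qquad
C_{ij}=\delta_i^2(1+\eta_{ij})\in\Big(0,\ 1+\frac1{2\mu_j}\Big].\tag{11}
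$$

*For independent streams, $\eta_{ij}=K_i/\mu_j-1$ and*

$$
C_{ij}=\frac{K_i\delta_i^2}{\mu_j}\le\frac1{2\mu_j}.
$$

*Proof.* See Appendix B. ∎

Thus the dependence between streams affects the leading term only through the two numbers $a_{ij}$ and $c_{ij}$. Every change point $\nu\ge b/K_i$ is asymptotically a worst case. For early change points at which the positive part in (10) vanishes, the theorem says only that the probability is $o(be^{-b})$.

### D. Threshold Selection for Many Streams

**Corollary IV.7.** *Let the streams be independent, with common $f$, $g$ and $\lambda$. Suppose that Assumption IV.5 holds and $\mathbb E_jY_j^2<\infty$. Let $C=K_i\delta_i^2/\mu_j$. As $b\to\infty$, uniformly in $d\ge2$,*

$$
\beta^*=(1+o(1))\Big(1-\exp\{-(d-1)\,C\,be^{-b}\}\Big).
$$

*Proof.* See Appendix C. ∎

Given a target $\beta\in(0,1)$, let $L=\log\frac{(d-1)C}{|\log(1-\beta)|}$. The threshold $b=L+\log L$ then gives $\beta^*\sim\beta$ as $L\to\infty$.

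The threshold $b=\log(d/\alpha)$, used in [1] to obtain a false alarm rate $\alpha$, drives $\beta^*$ to zero when $d$ is fixed and $\alpha\to0$. If instead $\alpha$ is fixed and $d\to\infty$, the corollary shows that $\beta^*\to1$.

## V. Numerical Results

The values in this section are evaluations of (11), not simulations. Take two jointly Gaussian streams with $f=\mathcal N(0,I)$ and $g=\mathcal N(v,I)$. Let $r\in(-1,1)$ be the correlation between $v^\top X_{1,n}$ and $v^\top X_{2,n}$, both before and after the change.

Here $\lambda_l=1$ and $Y_l(n)=v^\top X_{l,n}-\mu$, where $\mu=\|v\|^2/2$. Direct calculation gives $K_i=\mu_j=\mu$, $a_{ij}=(2r-1)^+\mu$ and $c_{ij}=(1+2r)^+\mu$. Therefore

$$
C_{ij}=\delta^2\times\begin{cases}2,&r\le-1/2,\\1-2r,&-1/2\le r\le0,\\1/(1+2r),&0\le r\le1/2,\\1-r,&r\ge1/2.\end{cases}
$$

By [13], $\delta=\mu^{-1}\exp\{-2\sum_{n\ge1}n^{-1}\Phi(-\|v\|\sqrt n/2)\}$, where $\Phi$ is the standard normal distribution function.

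| $\lVert v\rVert$ | Constant in (1), $r=0$ | Exact, $r=0$ | Exact, $r=-1/2$ | Exact, $r=1/2$ |
|---|---|---|---|---|
| 0.5 | 9 | 0.56 | 1.12 | 0.28 |
| 1 | 3 | 0.31 | 0.63 | 0.16 |
| 2 | 1.5 | 0.10 | 0.21 | 0.05 |

For independent streams, the constant in (1) is about ten to sixteen times the true value in these examples. Negative correlation can double the true value, so Theorem IV.1 does require independence.

## Appendix A: Some Properties of a Single SCUSUM Statistic

In Lemmas A.1 and A.2 we work under $P=P_\infty$ and drop the stream index, so $T$ denotes the alarm time of one stream. Ville's inequality states that $P(\sup_nN_n\ge x)\le\mathbb EN_0/x$ for a nonnegative supermartingale $N$. It gives $P(\sup_nV(n)\ge x)\le e^{-x}$. Let $\pi=P(\sup_{n\ge0}V(n)=0)$.

**Lemma A.1.** *For all $b>0$, $x\ge0$, and integers $\nu\ge0$ and $t\ge1$,*

$$
P(T\le\nu+t\mid T>\nu)\le\min\Big\{te^{-b},\ 2e^{-b}+\frac{t-1}{\mathbb ET}\Big\},\tag{12}
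$$

$$
P(Z(\nu)\ge x\mid T>\nu)\le e^{-x},\qquad \mathbb ET\ge e^b.\tag{13}
$$

The bounds (13) are known [1]–[3], and we recover them along the way.

*Proof.* Extend $(Y(n))$ to an i.i.d. sequence indexed by $\mathbb Z$, and set

$$
Z^*(n)=\sup_{k\le n}\sum_{k<s\le n}Y(s).
$$

This process is stationary, obeys the SCUSUM recursion, dominates $Z$, and satisfies $P(Z^*(n)\ge x)\le e^{-x}$ and $P(Z^*(n)=0)=\pi$. The supremum is attained because the drift is negative, and $Z^*$ vanishes at any maximizer. So every time has a last zero of $Z^*$ at or before it.

By Harris's inequality [16], an increasing event and a decreasing event in independent real variables are nonpositively correlated. The event $\{T>\nu\}$ is decreasing in the increments. This gives the first part of (13), and also

$$
P(T\le\nu+t\mid T>\nu)\le P\Big(\max_{\nu<n\le\nu+t}Z(n)\ge b\Big)\le P\Big(\max_{0\le n<t}Z^*(n)\ge b\Big).
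$$

A union bound now gives $te^{-b}$.

For the second bound in (12), call $n$ an *onset* if $Z^*(n)\ge b$ for the first time since the last zero of $Z^*$. Let $\varsigma=\inf\{n\ge1:V(n)\notin(0,b)\}$ and $q=P(V(\varsigma)\ge b)\le e^{-b}$. Page's formula [4] states that $\mathbb ET=\mathbb E\varsigma/q$, so $\mathbb ET\ge e^b$.

Summing over the position of the last zero shows that a given time is an onset with probability $\pi q$. For $\ell\ge0$, consider the event that $Z^*(-\ell)=0$ and $Z^*(s)\in(0,b)$ for $-\ell<s\le0$. These events are disjoint and have probabilities $\pi P(\varsigma>\ell)$. Hence $\pi\,\mathbb E\varsigma\le1$ and $\pi q\le1/\mathbb ET$. An onset in $\{1,\dots,t-1\}$ therefore has probability at most $(t-1)/\mathbb ET$.

Suppose there is no such onset, but $Z^*(n)\ge b$ for some $0\le n<t$. Let $k$ be the last zero before $n$, and let $n_1$ be the onset that follows it. Then $k<n_1\le0\le n$. Put

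$$
V'(r)=\sum_{-r<s\le0}Y(s),\qquad M=\sup_{s\ge0}V(s),\qquad y_r=\max\Big\{\min_{0\le s\le r}V'(s),\,-M\Big\}.
$$

With $r=-k$, we have $V'(r)-V'(-n_1)\ge b$ and $V'(r)+M\ge b$. Thus $V'(r)-y_r\ge b$.

Condition on $M$, which is independent of $V'$, and consider

$$
N_r=e^{V'(r)-y_r}+y_r+M\ge0,\qquad N_0=1+M.
$$

The sequence $y_r$ is nonincreasing, and $y_{r+1}<y_r$ implies $y_{r+1}\ge V'(r+1)$. The map $y\mapsto e^{w-y}+y$ is nondecreasing on $y\ge w$. It follows that

$$
N_{r+1}\le e^{V'(r+1)-y_r}+y_r+M,
$$

so $N$ is a supermartingale given $M$. On the event under consideration, $\sup_rN_r\ge e^b$. Its probability is therefore at most $e^{-b}(1+\mathbb EM)\le2e^{-b}$. ∎

Let $\tilde P$ make the increments i.i.d. with the tilted law $e^yP(Y\in dy)$, whose mean is $K$. Let $\tau=\inf\{n\ge1:V(n)\ge b\}$ and $R=V(\tau)-b$.

**Lemma A.2.** *If $Y$ is nonarithmetic and $K<\infty$, then $\delta\in(0,1]$ exists, $K\delta^2\le1/2$, and*

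$$
\lim_{b\to\infty}\pi\,\tilde{\mathbb E}\big[e^{-R};\ V(n)>0\text{ for }1\le n\le\tau\big]=K\delta^2.
$$

*Proof.* Let $\tau_+=\inf\{n\ge1:V(n)>0\}$, $\chi=V(\tau_+)$, and $\pi'=\tilde P(V(n)>0\text{ for all }n\ge1)$. We use two results from [13, Ch. VIII]. First, $\tilde{\mathbb E}\tau_+=1/\pi'$, so Wald's identity gives $h:=\tilde{\mathbb E}\chi=K/\pi'$. Second, $R$ converges in law under $\tilde P$ to the distribution with density $\tilde P(\chi>x)/h$ on $(0,\infty)$.

Changing measure gives $e^bP(\tau<\infty)=\tilde{\mathbb E}e^{-R}$ and $\tilde{\mathbb E}e^{-\chi}=P(\tau_+<\infty)=1-\pi$. Hence

$$
\delta=\lim_{b\to\infty}\tilde{\mathbb E}e^{-R}=\frac{1-\tilde{\mathbb E}e^{-\chi}}h=\frac{\pi\pi'}K .
$$

By Jensen's inequality, $\delta\le(1-e^{-h})/h\le1$. Since $K\le h$, the Cauchy–Schwarz inequality gives

$$
K\delta^2\le\frac1h\Big(\int_0^he^{-x}dx\Big)^2\le\frac12 .
$$

Finally, let $\Pi_L=\{V(n)>0\text{ for }1\le n\le L\}$. For fixed $L$ we have $\tilde P(\tau\le L)\to0$, and conditioning on the first $L$ steps gives $\tilde{\mathbb E}[e^{-R};\Pi_L]\to\delta\tilde P(\Pi_L)$. On $\{\tau>L\}$ we have $\Pi_\infty\subset\Pi_\tau\subset\Pi_L$. Letting $L\to\infty$ shows that $\tilde{\mathbb E}[e^{-R};\Pi_\tau]\to\delta\pi'$. Multiplying by $\pi$ gives $K\delta^2$. ∎

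**Lemma A.3.** *Let $Z$ follow the SCUSUM recursion with i.i.d. increments of a fixed law with finite mean $w$. Suppose that $Z(0)/b\to z\ge0$ in probability as $b\to\infty$. Then, for each fixed $M$,*

$$
\max_{0\le n\le Mb}\big|Z(n)/b-(z+wn/b)^+\big|\to0\quad\text{in probability}.
$$

*Proof.* By the strong law, $\max_{n\le Mb}|V(n)-wn|=o(b)$ almost surely. Substitute this into (3) with $k=0$. ∎

## Appendix B: Proof of the Main Theorem

Write $K,\delta,\mu,a,c,\eta$ for $K_i,\delta_i,\mu_j,a_{ij},c_{ij},\eta_{ij}$. The function $s\mapsto(\min\{Ks,1\}+\eta)^+$ is continuous on the compact set $[0,\infty]$. To prove (10), it therefore suffices to take a sequence along which $b\to\infty$ and $\nu/b\to s\in[0,\infty]$, and to show that

$$
\frac{e^b}bP_{\nu,j}(D=i\mid T>\nu)\to\delta^2\big(\min\{Ks,1\}+\eta\big)^+.\tag{14}
$$

Let $p_n=P_\infty(T>n)$. Apply Lemma IV.3 with $\gamma=1$ and an arbitrarily late change point. Since $\bar U=O(b)$ and $\theta\ge1/2$, we obtain, for large $b$ and uniformly in $n$,

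$$
\frac{p_{n+1}}{p_n}\ge1-\varepsilon_b,\qquad
P_\infty\Big(\max_lZ_l(n)\ge4\log b\ \Big|\ T>n\Big)\le\frac{\bar U}{b^2-1}\to0,\tag{15}
$$

where $\varepsilon_b=\bar U/A=O(be^{-b})$.

**Step 1: Decomposition at the last zero.** For $k\ge0$, define

$$
\tau_k=\inf\{n\ge1:V_i(k+n)-V_i(k)\ge b\},\qquad R_k=V_i(k+\tau_k)-V_i(k)-b,
$$

$$
\Omega_k=\{Z_i(k)=0\}\cap\{V_i(k+n)>V_i(k)\text{ for }1\le n\le\tau_k\},
$$

$$
H_k=\{\nu<T=k+\tau_k<\infty,\ D=i\}.
$$

The event $\Omega_k\cap H_k$ says that $D=i$, that $\nu<T<\infty$, and that $k$ is the last zero of $Z_i$ before $T$. Since $T<\infty$ almost surely, these events partition $\{D=i,\ T>\nu\}$.

Let $\tilde F$ and $\tilde G$ have density $e^{Y_i}$ with respect to $F$ and $G_j$. Both are probability measures, because the $i$th marginal of $F$ and of $G_j$ is $f_i$. Let $Q_k$ be obtained from $P_{\nu,j}$ by tilting the law of every $X_n$ with $n>k$ in this way. Under $Q_k$, the variables $Y_i(k+1),Y_i(k+2),\dots$ are independent of $\mathcal F_k$ and have the law $\tilde P$ of Lemma A.2.

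Changing measure at the stopping time $k+\tau_k$ gives

$$
e^bP_{\nu,j}(D=i\mid T>\nu)=\sum_{k\ge0}w_k,\qquad w_k=\frac1{p_\nu}\,\mathbb E^{Q_k}\big[e^{-R_k};\ \Omega_k\cap H_k\big].
$$

Set $w_k=0$ for $k<0$. The left side of (14) then equals

$$
\int_{\mathbb R}w_{\nu+\lfloor ub\rfloor}\,du.\tag{16}
$$

**Step 2: Truncation.** Fix $M>\max\{1/\mu,\,1/K,\,2/B\}$. Since $H_k\subset\{T>k\}$, for $r\ge0$ we have

$$
w_{\nu+r}\le P_{\nu,j}(T>\nu+r\mid T>\nu)\le P_j(T_j>r).
$$

The part of (16) with $u>M$ is thus at most $b^{-1}\mathbb E_j(T_j-\lfloor Mb\rfloor)^+$. This tends to zero because $T_j/b\to1/\mu$ in $L^1$.

For $k=\nu-r$ with $1\le r\le\nu$, we have $H_k\subset\{T>k\}\cap\{\tau_k>r\}$. These two events are independent under $Q_k$. By Markov's inequality,

$$
Q_k(\tau_k>r)\le\tilde P(V_i(r)<b)\le e^{b/2}\big(\tilde{\mathbb E}e^{-Y_i/2}\big)^r=e^{b/2}\big(\mathbb E_\infty e^{Y_i/2}\big)^r\le e^{b/2-Br}.
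$$

Together with (15), this gives

$$
w_{\nu-r}\le(1-\varepsilon_b)^{-r}\min\{1,\,e^{b/2-Br}\}.
$$

For large $b$ the right side is at most $e^{(b-Br)/2}$, so the part of (16) with $u<-M$ also tends to zero. The same estimates show that the integrand is at most $1+o(1)$ on $[-M,M]$. By bounded convergence, it remains to find its limit for almost every $u$.

**Step 3: The rate of false climbs.** For $u<-s$ the integrand is eventually zero. Fix $u>-s$ with $u\ne0$, and put

$$
k=\nu+\lfloor ub\rfloor,\qquad k_0=\min\{\nu,\ k-\lceil\sqrt b\,\rceil\},\qquad \hat Q=Q_k(\,\cdot\mid T>k_0).
$$

For large $b$ we have $0\le k_0\le\nu$ and $\nu-k_0=O(b)$. Hence $p_{k_0}/p_\nu\to1$ by (15), and

$$
w_k=(1+o(1))\,\hat{\mathbb E}\big[e^{-R_k};\ \Omega_k\cap H_k\big].\tag{17}
$$

Under $\hat Q$, the observations after $k_0$ keep their $Q_k$-laws and are independent of $\mathcal F_{k_0}$. By (15), $\max_lZ_l(k_0)<4\log b$ with probability tending to one.

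Apply (3) to $Z_i$ between times $k_0$ and $k$. There are at least $\sqrt b$ increments, and they are i.i.d. with the pre-change law. The first entry of the maximum therefore tends to $-\infty$ in probability. The second has the $P_\infty$-law of $\max_{0\le n<k-k_0}V_i(n)$. Thus $\hat Q(Z_i(k)=0)\to\pi$. By independence and Lemma A.2,

$$
\hat{\mathbb E}\big[e^{-R_k};\ \Omega_k\big]\to K\delta^2.\tag{18}
$$

**Step 4: Which climbs cause a misidentification.** All limits in this step are in $\hat Q$-probability. Let $n^*=k+\tau_k$. Since $\tau_k/b\to1/K$, we have $(n^*-\nu)/b\to u+1/K$. If $u<-1/K$, then $\hat Q(H_k)\to0$ and so $w_k\to0$.

Now let $u>-1/K$. For large $b$, the observations after $k_0$ form consecutive i.i.d. stretches:

- If $u<0$, their laws are $F$ on $(k_0,k]$, then $\tilde F$ on $(k,\nu]$, and $\tilde G$ afterwards.
- If $u>0$, then $k_0=\nu$, and their laws are $G_j$ on $(\nu,k]$ and $\tilde G$ afterwards.

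Each statistic is $o(b)$ at time $k_0$. We apply Lemma A.3 to it on each stretch in turn.

Every stream $l\ne j$, including $i$, has negative drift on $(k_0,k]$. Its statistic therefore stays $o(b)$ there. After $k$, by (9), the drifts of all streams $l\ne i,j$ are at most some $K'\in[0,K)$. Their statistics stay below $(K'/K+o(1))b$ up to time $n^*$.

For stream $j$, the maximum of $Z_j/b$ over $[k_0,n^*]$, and also over $[k_0,n^*-1]$, converges to

$$
z(u)=\begin{cases}a|u|+c\,(1/K-|u|),&-1/K<u<0,\\ \mu u+c/K,&u>0.\end{cases}
$$

If $z(u)>1$, then $T<n^*$ with probability tending to one, and $w_k\to0$.

If $z(u)<1$, then with probability tending to one, $n^*>\nu$, the statistic $Z_i$ stays below $b$ up to time $k$, and all the other statistics stay below $b$ up to time $n^*$. On this event, $\Omega_k$ implies $H_k$. By (17) and (18), $w_k\to K\delta^2$.

**Step 5: Integration.** The function $z$ extends continuously to $[-1/K,\infty)$, with $z(-1/K)=a/K<1$ and $z(0)=c/K$. It is affine on each side of zero and has slope $\mu>0$ on the right. Hence it equals $1$ at exactly one point $u^*$, is smaller before that point, and is larger after it. Solving $z(u^*)=1$ gives

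$$
u^*=\frac{K-c}{K\mu}\quad(c\le K),\qquad u^*=\frac{K-c}{K(c-a)}\quad(c>K).
$$

That is, $u^*=\eta/K\le1/\mu$. Apart from finitely many $u$, the integrand in (16) thus tends to $K\delta^2$ when $-\min\{s,1/K\}<u<\eta/K$, and to zero otherwise. Integrating proves (14), and hence (10).

If $c\le K$, then $0\le\eta\le K/\mu$. If $c>K$, then $1+\eta=(K-a)/(c-a)\in(0,1)$. Taking the supremum over $\nu$ in (10), and using $\delta\le1$ and $K\delta^2\le1/2$, gives (11). For independent streams, $a=0$ and $c=\mu$, so $\eta=K/\mu-1$ in both cases. ∎

## Appendix C: Proofs of the Remaining Results

The streams are independent throughout this appendix. We use the conditionally independent residual times $\sigma_l=T_l-\nu$ from Section IV-A.

Let $\xi$ be an independent standard exponential variable. Let $\sigma$ be the alarm time of stream $j$ under $P_j$ when its statistic starts from $\xi$. By (13) and monotonicity, for every $\nu$, $\sigma_j$ lies stochastically between $\sigma$ and $T_j$ under $P_j$.

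*Proof of Theorem IV.1(b).* The upper bound follows from (5). For the lower bound, note that $D=i$ whenever $\sigma_i<\sigma_j$ and no $l\ne i,j$ has $\sigma_l<\sigma_j$. By (12) and independence, $P(\sigma_i<\sigma_j,\ \sigma_l<\sigma_j)\le e^{-2b}\,\mathbb E_jT_j^2$. Writing $W_\nu(t)=P_\infty(T_i\le\nu+t\mid T_i>\nu)$, we obtain

$$
P_{\nu,j}(D=i\mid T>\nu)\ge\mathbb E\,W_\nu(\sigma-1)-(d-2)e^{-2b}\,\mathbb E_jT_j^2 .
$$

Average this inequality over $\nu\ge0$ with the probability weights $P_\infty(T_i>\nu)/\mathbb E_\infty T_i$. For an integer $t\ge0$, telescoping and (12) give

$$
\sum_{\nu\ge0}P_\infty(T_i>\nu)W_\nu(t)=\sum_{n=0}^{t-1}P_\infty(T_i>n)\ge t-t^2e^{-b}.
$$

Since $\mathbb E_\infty T_i\ge e^b$, it follows that

$$
\sup_\nu P_{\nu,j}(D=i\mid T>\nu)\ge\frac{\mathbb E\sigma-1}{\mathbb E_\infty T_i}-(d-1)e^{-2b}\,\mathbb E_jT_j^2 .
$$

By (4), the last term is $O(e^{-b})$ when $d\le e^b/b^2$. By (3), $b\le\xi+V_j(\sigma)-\inf_nV_j(n)$. Wald's identity and (4) then give

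$$
\mathbb E\sigma\ge b/\mu_j-O(1)\ge\mathbb E_jT_j-O(1).
$$

All implied constants depend only on stream $j$. Using $\mathbb E_\infty T_i\ge e^b$ once more completes the proof. ∎

*Proof of Corollary IV.7.* Let $\Lambda=\mathbb E_\infty T_i$, $\mu=\mu_j$ and $x=(d-1)Cbe^{-b}$. Comparing Theorems IV.1(b) and IV.6 for $d=2$ recovers the classical run-length approximation

$$
\frac b{\mu\Lambda}\sim Cbe^{-b}.
$$

All $o(1)$ terms below are independent of $d$.

For the upper bound, let $\psi(t)=\min\{1,\ 2e^{-b}+t/\Lambda\}$. The function $1-(1-\psi(t))^{d-1}$ is concave and nondecreasing. The event $D\ne j$ requires $\min_{i\ne j}\sigma_i\le\sigma_j$. By (12) and Jensen's inequality,

$$
\beta^*\le1-\big(1-\psi(\mathbb E_jT_j)\big)^{d-1}=1-e^{-(1+o(1))x}.
$$

For the lower bound, monotonicity in the initial value shows that $P_\infty(T_i>n)$ is submultiplicative in $n$. By Fekete's lemma, $P_\infty(T_i>n)^{1/n}$ converges to some $\omega$ with $P_\infty(T_i>n)\ge\omega^n$ for all $n$. Summing over $n$ gives $\omega\le1-1/\Lambda\le e^{-1/\Lambda}$.

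For an integer $t\ge1$, we have $P_\infty(T_i>nt)\ge\big(\inf_\nu(1-W_\nu(t))\big)^n$. Taking $n$th roots and letting $n\to\infty$ gives

$$
\inf_\nu\big(1-W_\nu(t)\big)\le\omega^t\le e^{-t/\Lambda}.
$$

Fix $\epsilon\in(0,1)$ and take $t=\lfloor(1-\epsilon)b/\mu\rfloor$. By Lemma A.3, $P(\sigma>t)\to1$. Since $\min_{i\ne j}\sigma_i\le t<\sigma_j$ implies $D\ne j$,

$$
\beta^*\ge P(\sigma>t)\big(1-e^{-(d-1)t/\Lambda}\big)=(1-o(1))\big(1-e^{-(1-\epsilon+o(1))x}\big).
$$

For all $x,y>0$, concavity shows that $(1-e^{-yx})/(1-e^{-x})$ lies between $1$ and $y$. Letting $\epsilon\downarrow0$ proves the corollary. ∎
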